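# Existence and Estimation of Polyspectral Means without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyspectral mean is the integral of a higher-order spectrum against a weight function. Existing theory assumes that cumulants decay, whereas for a general stationary process the polyspectrum need not exist even as a measure. We determine exactly which polyspectral means exist and can be estimated when no rate of decay is assumed. Over regular processes, which include all strongly mixing processes and all functions of an i.i.d. sequence, this happens if and only if the symmetrized weight is a multilinear Fourier multiplier. In that case the weighted higher-order periodogram is strongly consistent; otherwise every estimator fails. At order $k$ the critical smoothness of the weight is $(k-1)/2$. Annular weights are admissible for the bispectrum, but not for $k\ge4$. We also prove a Glivenko–Cantelli theorem of every order for all weakly mixing processes, and characterize the third-order autocumulant functions of regular processes.

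## 1. Introduction

Second-order spectral analysis needs very few assumptions. By Herglotz's theorem, every stationary process with finite variance has a spectral distribution. If the process is ergodic and this distribution is continuous, the integrated periodogram converges to it uniformly with probability one (Doob, 1953, Chapter X).

Higher-order spectral analysis has no comparable foundation. An example due to Kolmogorov shows that higher moments need not be the Fourier coefficients of a finite measure; see Sinai (1963), and Brillinger (1991) for the history. The theory has therefore been built on assumptions that guarantee a well-behaved polyspectrum. This applies to Brillinger and Rosenblatt (1967), to the almost sure results of Keenan (1987), to Anh, Leonenko and Sakhno (2007), and to the tapered estimators of Tang et al. (2026). Here we ask what remains true without such assumptions.

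Let $\{X_t\}$ be real and strictly stationary with $E|X_0|^{k+1}<\infty$. Put
$$\gamma(h)=\mathrm{Cum}(X_{h_1},\dots,X_{h_k},X_0),\qquad h\in\mathbb Z^k.$$
Write $\mathbb T^k=(-\pi,\pi]^k$ for the $k$-torus and $\iota=\sqrt{-1}$. The process *has a polyspectrum* of order $k$ if $\sum_h\gamma(h)e^{-\iota h'\lambda}$ is the Fourier series of an integrable function $f_k$. A *weight* is a bounded measurable function $g:\mathbb T^k\to\mathbb C$, and its polyspectral mean is
$$\int_{\mathbb T^k} g(\lambda)f_k(\lambda)\,d\lambda. \tag{1.1}$$

Ghosh, McElroy and Lahiri (2024), hereafter GML, estimate (1.1) by a weighted sum of the $k$th order periodogram. They obtain asymptotic normality when cumulants of all orders are summable. As an application they cluster the GDP series of 136 countries, using in particular the bispectral content of annuli. Under their assumptions the shape of the region hardly matters. Without a known rate of dependence, it turns out to be decisive. The bispectral content of an annulus is always defined and estimable, as a consequence of a deep theorem of Grafakos and Li (2006). For $k\ge4$, no method estimates the content of an annulus in the same generality.

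Our first contribution, Theorem 1, is a necessary and sufficient condition for every order $k$ and every number $p\ge k+1$ of finite moments. A polyspectral mean exists for all regular processes exactly when its symmetrized weight is a multilinear Fourier multiplier. The same condition decides whether any estimator works, and when it holds the periodogram estimator is strongly consistent. For the bispectrum, the condition remains necessary even if $f_2$ is known to be a trigonometric polynomial. Theorem 2 checks the condition for the usual weights, and Theorem 3 extends uniform convergence of the integrated periodogram to all orders.

Our second contribution, Theorem 4, describes the autocumulant functions themselves. For a regular process, $\gamma$ is an absolutely convergent signed sum of autocumulant functions of moving averages. For even $k$, and so for the bispectrum, this is an exact characterization.

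Several tools are borrowed. We use the martingale approximation of Gordin (1969), the norms of Gowers (2001), and transference in the manner of de Leeuw (1965); see Bényi and Oh (2026) for multilinear transference. Proposition 1 is related to the cube averages of Assani (2010). The duality behind Theorem 4 is modeled on Figà-Talamanca (1965). Long filters driven by rare innovations were used by Bickel and Bühlmann (1997) for a different impossibility result.

Section 2 gives definitions and examples. The results on estimation appear in Section 3, and the description of autocumulant functions in Section 4. All proofs are collected in Section 5.

## 2. Background and examples

Throughout, $k\ge2$ and $n=k+1$. Processes are real and strictly stationary, and $C$ denotes a constant that may change from line to line.

Call $X$ **regular** if $X_t=a(\dots,\xi_{t-1},\xi_t,\xi_{t+1},\dots)$ for a measurable function $a$ and a stationary sequence $\xi$ whose remote past $\bigcap_t\sigma(\xi_s:s\le t)$ is trivial. Taking $\xi=X$ covers all strongly mixing processes. Taking $\xi$ i.i.d. covers all linear and nonlinear moving averages, however long their memory. Let $\mathcal R_p$ be the class of regular processes with $E|X_0|^p<\infty$.

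Every regular process is **weakly mixing**. This means that $H^{-1}\sum_{h=1}^H|\mathrm{Cov}(Z_0,Z_h)|\to0$ for every bounded process $Z_t=b(\dots,X_{t-1},X_t,X_{t+1},\dots)$.

For $\lambda\in\mathbb T^k$ put $\lambda_n=-(\lambda_1+\dots+\lambda_k)$, reduced modulo $2\pi$ to $(-\pi,\pi]$. Let $g^s$ be the average of $g$ over all permutations of $(\lambda_1,\dots,\lambda_n)$, and let
$$a_g(h)=\int g(\lambda)e^{-\iota h'\lambda}d\lambda.$$
Let $J_H$ be the product of $k$ Fejér kernels of degree $H$, normalized to have integral one. Set $K_H=J_H^s$, $w_H=a_{K_H}$ and $g_H=g*K_H$. We define the polyspectral mean of a general process by
$$M_g(X)=\lim_{H\to\infty}\sum_h w_H(h)\,a_g(h)\,\gamma(h), \tag{2.1}$$
whenever the limit exists and is finite. For a trigonometric polynomial, $M_g=\sum_h a_g(h)\gamma(h)$, so (2.1) reads $M_g=\lim_H M_{g_H}$. If $X$ has a polyspectrum, then (2.1) equals (1.1), because $f_k*K_H\to f_k$ in $L^1$.

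Let $d(\omega)=\sum_{t=1}^TX_te^{-\iota\omega t}$. The estimator of GML is
$$\widehat M_g=(2\pi)^kT^{-n}\sum_\lambda g(\lambda)\Phi(\lambda)\,d(\lambda_1)\cdots d(\lambda_n). \tag{2.2}$$
The sum is over the grid of $k$-tuples of Fourier frequencies. Here $\Phi(\lambda)=0$ if a nonempty proper subset of $\lambda_1,\dots,\lambda_n$ sums to zero modulo $2\pi$, and $\Phi(\lambda)=1$ otherwise. Neither (2.1) nor (2.2) changes when $g$ is replaced by $g^s$.

For a merely measurable weight, the values on the grid say nothing about $M_g$. We therefore also use $\widetilde M_g$, obtained from (2.2) by replacing $g(\lambda)$ with the average of $g^s$ over the cell $\lambda+[0,2\pi/T)^k$.

For finitely supported complex sequences, write $d_x(\omega)=\sum_tx(t)e^{-\iota\omega t}$ and
$$\Lambda_g(x_1,\dots,x_n)=\int g(\lambda)\prod_{i=1}^nd_{x_i}(\lambda_i)\,d\lambda=\sum_{h,t}a_g(h)\,x_1(t+h_1)\cdots x_k(t+h_k)\,x_n(t). \tag{2.3}$$
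Let $|x|_{p,N}=(N^{-1}\sum_{t=1}^N|x(t)|^p)^{1/p}$, with the maximum when $p=\infty$. For $n\le p\le\infty$ define
$$\|g\|_{(p)}=\sup N^{-1}|\Lambda_g(x_1,\dots,x_n)|,$$
where the supremum is over all $N$ and all $x_i$ supported on $\{1,\dots,N\}$ with $|x_i|_{p,N}\le1$. The **multipliers** $\mathcal M_p$ are the weights with $\|g\|_{(p)}<\infty$.

These classes increase with $p$. For $p=n$ the powers of $N$ cancel, leaving the usual multiplier inequality $|\Lambda_g|\le C\prod_i\|x_i\|_{\ell^n}$. We use four elementary facts.

- **(F1)** Translating $g$ amounts to modulating the $x_i$. Hence $\|g*\phi\|_{(p)}\le\|g\|_{(p)}$ for every probability density $\phi$.
- **(F2)** A bound on $\|\cdot\|_{(p)}$ is preserved under bounded almost everywhere convergence.
- **(F3)** We have $\|g^s\|_{(p)}\le\|g\|_{(p)}$. By polarization, $\|g^s\|_{(p)}$ is at most a constant times the supremum taken over real $x_1=\dots=x_n$.
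- **(F4)** We have $|\Lambda_g|\le(2\pi)^k\sup|g|\prod_i\|x_i\|_{\ell^2}$. This follows by applying the Cauchy–Schwarz inequality to $\lambda_1$, and then to each remaining variable.

At order $k=1$, (F4) would make every weight a multiplier. This explains why no such condition appears in second-order theory.

**Example 1.** By Hölder's inequality, $\|g\|_{(n)}\le\sum_h|a_g(h)|$. In particular, trigonometric polynomials belong to $\mathcal M_n$.

**Example 2.** Let $P_I$ be the ideal band-pass filter of an arc $I$. For $1<q<\infty$, it is bounded on $\ell^q(\mathbb Z)$ and on $\ell^q(\mathbb Z/T\mathbb Z)$, uniformly in $I$ and $T$ (Riesz, 1928; Zygmund, 1959, Chapters VII and X). Multiplying $g$ by $\mathbb 1_I(\lambda_i)$ replaces $x_i$ by $P_Ix_i$, so it increases $\|g\|_{(n)}$ by at most a constant factor. Hence indicators of *boxes* $I_1\times\dots\times I_k$ belong to $\mathcal M_n$. By averaging, so does the weight $\lambda_1$ used for the weighted center of the bispectrum.

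**Example 3.** Ergodicity alone does not make (2.2) consistent. Take $k=3$, $g\equiv1$ and $X_t=(-1)^t\eta$, where $\eta$ is a fair random sign. Then $M_g=-2(2\pi)^3$. For even $T$, $d$ vanishes at every Fourier frequency except $\pi$, and $\Phi(\pi,\pi,\pi)=0$. Thus $\widehat M_g=0$.

## 3. Consistency Results for Polyspectral Means

### 3.1 Existence and strong consistency

GML show for $k\le3$ that the factor $\Phi$ asymptotically turns sample moments into sample cumulants. At higher orders the excluded sets intersect in complicated ways. Weak mixing controls all these intersections.

**Proposition 1.** *Suppose that $X$ is weakly mixing and $E|X_0|^n<\infty$. Then $\widehat M_g\to M_g(X)$ almost surely for every trigonometric polynomial $g$.*

The next result shows that multipliers have well-defined means, which do not depend on our choice of smoothing kernel.

**Proposition 2.** *Let $n\le p<\infty$ and $X\in\mathcal R_p$. Then $M_g(X)$ exists for every $g\in\mathcal M_p$, and*
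$$|M_g(X)|\le C_k\|g\|_{(p)}\|X_0\|_p^n.$$
*If $\sup_j\|g^{(j)}\|_{(p)}<\infty$ and $a_{g^{(j)}}(h)\to0$ for every $h$, then $M_{g^{(j)}}(X)\to0$.*

We can now state the main result.

**Theorem 1.** *Let $n\le p<\infty$ and let $g$ be a weight. The following are equivalent.*

*(a) $g^s\in\mathcal M_p$.*

*(b) $M_g(X)$ exists for every $X\in\mathcal R_p$.*

*(c) For every $X\in\mathcal R_p$, $M_g(X)$ exists and $\widetilde M_g\to M_g(X)$ almost surely.*

*(d) Some sequence of statistics $\theta_T(X_1,\dots,X_T)$ is bounded in probability for every $X\in\mathcal R_p$, and converges in probability to (1.1) for every finitely dependent $X\in\mathcal R_p$.*

*For even $k$, they are also equivalent to:*

*(e) Some sequence of statistics converges in probability to (1.1) for every $X\in\mathcal R_p$ whose polyspectrum $f_k$ is a trigonometric polynomial.*

*If $g$ is continuous, $\widetilde M_g$ may be replaced by $\widehat M_g$ in (c). If $g^s\notin\mathcal M_\infty$, then (b), (d) and, for even $k$, (e) fail even over the regular processes with $Ee^{u|X_0|}<\infty$ for all $u$.*

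The case $p=k+1$ uses only the moments needed to define $\gamma$. The implication from (d) to (c) shows that tapering, smoothing or any other change of estimator cannot enlarge the class of estimable means.

### 3.2 Admissible weight functions

Let $C^\beta$ denote the Hölder space on $\mathbb T^k$, for noninteger $\beta>0$. For $k=2$, let $\mathcal D$ be the class of intersections of $(-\pi,\pi]^2$ with an open or closed disc or triangle.

**Theorem 2.**

*(a) If $\beta>(k-1)/2$, then $C^\beta\subset\mathcal M_n$. If $\beta<(k-1)/2$, then $g^s\notin\mathcal M_\infty$ for all $g$ in a dense $G_\delta$ subset of $C^\beta$.*

*(b) For $k=2$, $\sup_{D\in\mathcal D}\|\mathbb 1_D\|_{(3)}<\infty$. In particular, indicators of polygons and annuli belong to $\mathcal M_3$.*

*(c) Let $k\ge4$ and $g=\mathbb 1\{a\le|\lambda|\le b\}$, where $0\le a<b<\pi$. Then $g^s\notin\mathcal M_p$ for every finite $p$.*

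Part (b) is a discrete form of the theorem of Grafakos and Li (2006), which builds on Lacey and Thiele (1997). The exponent in (a) also occurs in multilinear Hörmander theorems (Grafakos, He and Honzík, 2016). Theorems 1 and 2(a) immediately give the following.

**Corollary 1.** *Let $k=2$. If $g$ is Hölder continuous of order greater than $1/2$, then $\widehat M_g$ is strongly consistent on $\mathcal R_3$. For each $\beta<1/2$, there is a $g\in C^\beta$ for which every estimator of (1.1) is inconsistent at some regular process. That process can be chosen to have a finite moment generating function and a trigonometric polynomial as its bispectrum.*

We do not decide the endpoint $\beta=(k-1)/2$, or the annulus for $k=3$. The latter involves trilinear Hilbert transforms with arbitrary slopes; a bound for one choice of slopes was recently announced by OpenAI (2026).

### 3.3 Uniform convergence

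**Theorem 3.**

*(a) Suppose that $X$ is weakly mixing and $E|X_0|^n<\infty$. Then $M_{\mathbb 1_B}(X)$ exists for every box $B$, these values determine $\gamma$, and*
$$\sup_B|\widehat M_{\mathbb 1_B}-M_{\mathbb 1_B}(X)|\to0\quad\text{almost surely}.$$
*The function $F_k(u)=M_{\mathbb 1_{(-\pi,u_1]\times\dots\times(-\pi,u_k]}}(X)$ is continuous on $[-\pi,\pi]^k$.*

*(b) If $k=2$ and $X\in\mathcal R_3$, then $\sup_{D\in\mathcal D}|\widehat M_{\mathbb 1_D}-M_{\mathbb 1_D}(X)|\to0$ almost surely.*

Thus a weakly mixing process has an estimable polyspectral distribution function $F_k$ even when it has no polyspectral measure. Such measures can indeed fail to exist for regular processes with all moments. Otherwise every continuous weight would satisfy (b) of Theorem 1 on that class, contrary to Theorem 2(a). Uniformity in Theorem 3 also allows bands or annuli to be chosen from the data.

## 4. Characterization of Polyspectra Using Linear Processes

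For a finitely supported real sequence $\psi$, put
$$R_\psi(h)=\sum_t\psi(t+h_1)\cdots\psi(t+h_k)\psi(t).$$
This is the autocumulant function of a moving average with filter $\psi$ whose innovations have $n$th cumulant one. Its polyspectrum is $\prod_{i=1}^nd_\psi(\lambda_i)$.

**Theorem 4.**

*(a) If $X\in\mathcal R_n$, there are signs $s_j$ and finitely supported real sequences $\psi_j$ such that*
$$\gamma=\sum_js_jR_{\psi_j},\qquad\sum_j\|\psi_j\|_{\ell^n}^n\le C_kE|X_0|^n.$$

*(b) Let $\psi_j$ be finitely supported real sequences with $\sum_j\|\psi_j\|^n_{\ell^n}<\infty$. Let $f$ be an even integrable function on $\mathbb T$ with $\inf f>0$. Then some $X\in\mathcal R_n$ has spectral density $f$ and $\gamma=\sum_jR_{\psi_j}$.*

*In particular, for even $k$, the autocumulant functions of processes in $\mathcal R_n$ are exactly the sums $\sum_jR_{\psi_j}$ with $\sum_j\|\psi_j\|^n_{\ell^n}<\infty$.*

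The last assertion holds because $R_{-\psi}=-R_\psi$ for even $k$. So the third-order autocumulant functions of regular processes form a linear space, with no positivity constraint. Each of them is attained by an uncorrelated process. For odd $k$, the theorem identifies the linear span of the autocumulant functions, but we do not determine which signed sums are attained.

## 5. Proofs

### 5.1 Preliminary lemmas

For $r\ge1$, let $\Gamma_{r,T}$ be the set of $r$-tuples of Fourier frequencies whose sum is zero modulo $2\pi$. For a function $G$ on $\Gamma_{r,T}$ and sequences $y_i$ on $\{1,\dots,T\}$, put
$$L_G(y_1,\dots,y_r)=T^{-r}\sum_\lambda G(\lambda)\prod_id_{y_i}(\lambda_i)=T^{-1}\sum_{t\in\{1,\dots,T\}^r}c_G(t)\prod_iy_i(t_i),$$
where $c_G(t)=T^{1-r}\sum_\lambda G(\lambda)e^{-\iota t'\lambda}$. The kernel $c_G$ is unchanged when the same integer is added to all coordinates. With $r=n$ we have $\widehat M_g=(2\pi)^kL_{g\Phi}(X,\dots,X)$.

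Let $\|G\|_{p,T}$ be the supremum of $|L_G|$ over complex $y_i$ with $|y_i|_{p,T}\le1$. Taking $y_i(t)=e^{\iota\lambda_it}$ gives $\max|G|\le\|G\|_{p,T}$. Multiplying $G$ by $e^{\iota l'\lambda}$, with $l\in\mathbb Z^r$, shifts the inputs cyclically and preserves the norm.

Let $\mathcal S$ be the family of nonempty subsets of $\{1,\dots,k\}$. On the grid,
$$\Phi(\lambda)=\prod_{S\in\mathcal S}\Big(1-T^{-1}\sum_{u=1}^T\exp\Big\{\iota u\sum_{i\in S}\lambda_i\Big\}\Big). \tag{5.1}$$
Also, $\Phi$ vanishes on a fraction at most $2^k/T$ of the grid. Hence
$$\|G\Phi\|_{p,T}\le2^{2^k}\|G\|_{p,T},\qquad|c_{G\Phi}-c_G|\le2^k\max|G|/T. \tag{5.2}$$
If $g$ is a trigonometric polynomial of degree at most $m$ in each variable, then
$$(2\pi)^kc_g(h,0)=a_g(h)\quad\text{whenever }T>m+\max_i|h_i|. \tag{5.3}$$

**Lemma 1.** *If the weight $g$ is continuous at each grid point, then $(2\pi)^k\|g\|_{p,T}\le\|g\|_{(p)}$.*

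*Proof.* Extend the $y_i$ periodically. For a trigonometric polynomial $g$,
$$(2\pi)^kL_g(y_1,\dots,y_n)=\sum_ha_g(h)\,T^{-1}\sum_{t=1}^Ty_1(t+h_1)\cdots y_k(t+h_k)y_n(t).$$
This is the limit of $N^{-1}\Lambda_g(y_1\mathbb 1_{[1,N]},\dots,y_n\mathbb 1_{[1,N]})$ as $N\to\infty$ through multiples of $T$, which gives the bound. In general, apply it to $g_H$, use (F1), and let $H\to\infty$. ∎

The next lemma is the central step. It says that a bounded form whose coefficients vanish at each fixed lag tends to zero on every regular process.

**Lemma 2.** *Let $r\ge1$ and $1\le p<\infty$. Let $\mathcal C_T$ be a set of $O(T^A)$ functions on $\Gamma_{r,T}$, for some fixed $A$. Assume that:*

*(i) $\|G\|_{p,T}\le K$ for all $T$ and all $G\in\mathcal C_T$;*

*(ii) each $G$ vanishes whenever a nonempty proper subset of $\lambda_1,\dots,\lambda_r$ sums to zero;*

*(iii) $\max_{G\in\mathcal C_T}|c_G(t)|\to0$ for each $t\in\mathbb Z^r$.*

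*If $Y^1,\dots,Y^r\in\mathcal R_p$ are built from the same sequence $\xi$, then $\max_{G\in\mathcal C_T}|L_G(Y^1,\dots,Y^r)|\to0$ almost surely.*

*Proof.* We use induction on $r$. For $r=1$, $L_G$ is $c_G(0)$ times a sample mean, so (iii) and the ergodic theorem suffice. Let $r\ge2$.

*Reduction to martingale differences.* By (ii), adding a constant to an input does not change $L_G$. We may therefore center the $Y^i$. By (i) and the ergodic theorem, it suffices to treat $Y_0^i$ in a dense subset of the centered variables in $L^p$.

Put $\mathcal F_t=\sigma(\xi_s:s\le t)$. For bounded centered $Y_0$, martingale convergence and triviality of the remote past give
$$\sum_{l=-m}^m\{E(Y_0\mid\mathcal F_l)-E(Y_0\mid\mathcal F_{l-1})\}\to Y_0\quad\text{in }L^p.$$
By multilinearity we may thus take $Y_t^i=D^i_{t+l_i}$, where each $D^i$ is a bounded stationary martingale difference sequence for $(\mathcal F_t)$.

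This sample differs from a cyclic shift of $(D^i_1,\dots,D^i_T)$ in at most $|l_i|$ places. By (i), the effect on $L_G$ is $O(T^{-1/p})$. The cyclic shifts can be absorbed by replacing $G$ with $Ge^{\iota l'\lambda}$, which preserves (i)–(iii). So assume $Y^i=D^i$.

*Distinct times.* Let
$$S_G=T^{-1}\sum_{t_1,\dots,t_r\text{ distinct}}c_G(t)\prod_iD^i_{t_i}.$$
Split the sum according to the ordering of the times. For $t_1<\dots<t_r$, say, the sum has the form $\sum_tD_t^rV_t$, with $V_t$ measurable with respect to $\mathcal F_{t-1}$. For $q\ge2$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_tD_t^rV_t\Big\|_q^2\le C\sum_t\|V_t\|_q^2.$$
Each $V_t$ is a sum of the same kind with one index fewer. Iterating, and then using Parseval's identity and $|G|\le K$, we get
$$\|S_G\|_q^2\le CT^{-2}\sum_t|c_G(t)|^2\le CK^2/T.$$
Take $q>2A+2$. Markov's inequality and the Borel–Cantelli lemma show that $\max_G|S_G|\to0$ almost surely.

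*Coinciding times.* For a partition $\sigma=\{B_1,\dots,B_m\}$ of $\{1,\dots,r\}$, define a function on $\Gamma_{m,T}$ by
$$G^\sigma(\omega)=T^{m-r}\sum_{\lambda:\ \sum_{i\in B_j}\lambda_i=\omega_j\text{ for all }j}G(\lambda).$$
Then $c_{G^\sigma}(u)=c_G(t)$, where $t_i=u_j$ for $i\in B_j$. Thus the functions $G^\sigma$ satisfy (iii). They satisfy (ii) because a union of some, but not all, blocks is a proper subset.

They also satisfy (i). To see this, choose one index $i_j$ from each block. For every other index $i$, let $z_i$ be an independent sequence of i.i.d. fair signs. Put $z_{i_j}=y_j\prod_{i\in B_j\setminus\{i_j\}}z_i$. Taking expectations forces the times within each block to coincide, so
$$L_{G^\sigma}(y_1,\dots,y_m)=E\,L_G(z_1,\dots,z_r).$$
The right side has modulus at most $K\prod_j|y_j|_{p,T}$.

Finally, Möbius inversion on partitions (Rota, 1964) gives
$$S_G=\sum_\sigma\mu_\sigma L_{G^\sigma}(D^{B_1},\dots,D^{B_m}),\qquad D_t^B=\prod_{i\in B}D_t^i.$$
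The integers $\mu_\sigma$ do not depend on $T$ or $G$. The partition into singletons contributes exactly $L_G(D^1,\dots,D^r)$. Every other term has $m<r$, and tends to zero uniformly in $G$ by the induction hypothesis. ∎

### 5.2 Proof of Proposition 1

It suffices to prove that
$$L_\Phi(Y^1,\dots,Y^n)\to\mathrm{Cum}(Y^1_0,\dots,Y^n_0)\quad\text{almost surely} \tag{5.4}$$
for all stationary functions $Y^i$ of $X$ with finite $n$th moments. Indeed, the weight $e^{\iota h'\lambda}$ shifts the $i$th input cyclically by $h_i$. The difference from the true shift tends to zero in $|\cdot|_{n,T}$, since $|X_T|^n/T\to0$ almost surely.

Let $\mathrm{Av}$ denote an average over $\mathbb Z/T\mathbb Z$ in each indicated variable. Expanding (5.1) gives
$$L_\Phi(y_1,\dots,y_n)=\sum_{\mathcal A\subset\mathcal S}(-1)^{|\mathcal A|}\,\mathrm{Av}_{t,(u_S)_{S\in\mathcal A}}\prod_{i=1}^ny_i\Big(t+\sum_{S\in\mathcal A,\,S\ni i}u_S\Big). \tag{5.5}$$
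By Hölder's inequality, each average is at most $\prod_i|y_i|_{n,T}$ in modulus. Truncation and the ergodic theorem therefore reduce (5.4) to bounded $Y^i$.

For a real sequence $z$ and $u\in(\mathbb Z/T\mathbb Z)^m$, put
$$\Delta_uz(t)=\prod_{\omega\in\{0,1\}^m}z(t+\omega'u),\qquad U_m(z)=\mathrm{Av}_{t,u}\,\Delta_uz(t).$$
For $m\ge1$ we have $U_m\ge0$, and the Gowers–Cauchy–Schwarz inequality (Gowers, 2001) states that
$$\Big|\mathrm{Av}_{t,u}\prod_\omega z_\omega(t+\omega'u)\Big|\le\prod_\omega U_m(z_\omega)^{1/2^m}. \tag{5.6}$$

We claim that every bounded stationary function $Z$ of $X$ satisfies
$$\limsup_{T\to\infty}U_m(Z)\le(EZ_0)^{2^m}\quad\text{almost surely}. \tag{5.7}$$
For $m=0$ this is the ergodic theorem. For each $H$, Jensen's inequality gives
$$U_{m+1}(z)=\mathrm{Av}_u\Big(\mathrm{Av}_t\,H^{-1}\sum_{a=1}^H\Delta_uz(t+a)\Big)^2\le H^{-2}\sum_{a,b=1}^HU_m\big(z(\cdot+a)z(\cdot+b)\big).$$
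Replacing the cyclic shifts by true shifts costs $O(H/T)$. By induction,
$$\limsup_TU_{m+1}(Z)\le H^{-2}\sum_{a,b=1}^H(EZ_aZ_b)^{2^m}.$$
By weak mixing, the right side tends to $(EZ_0)^{2^{m+1}}$ as $H\to\infty$. This proves (5.7).

Given $\mathcal A$, let $\sigma(\mathcal A)$ be the partition of $\{1,\dots,n\}$ that groups indices lying in the same members of $\mathcal A$. The corresponding average in (5.5) is
$$\mathrm{Av}_{t,u}\prod_{B\in\sigma(\mathcal A)}Y^B(t+\omega_B'u),\qquad Y^B=\prod_{i\in B}Y^i,$$
where the $\omega_B\in\{0,1\}^{|\mathcal A|}$ are distinct. Write each $Y^B$ as its mean plus a centered process, and put the constant one at the unused vertices. By (5.6) and (5.7), the average converges to $\prod_BEY_0^B$. For $\mathcal A=\emptyset$ this is again the ergodic theorem.

Let $\kappa_\tau$ be the product of the joint cumulants over the blocks of a partition $\tau$. The limit just found is the sum of $\kappa_\tau$ over all refinements $\tau$ of $\sigma(\mathcal A)$. Hence (5.5) converges to
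$$\sum_\tau\kappa_\tau\sum_{\mathcal A\subset\mathcal S_\tau}(-1)^{|\mathcal A|},$$
where $\mathcal S_\tau$ consists of the members of $\mathcal S$ that are unions of blocks of $\tau$. The inner sum is one if $\mathcal S_\tau$ is empty, and zero otherwise. Any block not containing $n$ belongs to $\mathcal S_\tau$. So only the one-block partition contributes, which proves (5.4). ∎

### 5.3 Proof of Proposition 2

For trigonometric polynomials, the bound follows from Proposition 1, Lemma 1, (5.2) and the ergodic theorem.

Next let the $g^{(j)}$ be trigonometric polynomials, and suppose that the last assertion fails. After passing to a subsequence, $|M_{g^{(j)}}|\ge\delta>0$ for all $j$. By Proposition 1 we can choose increasing sample sizes $T_j>j+\deg g^{(j)}$ at which
$$P(|\widehat M_{g^{(j)}}|>\delta/2)>1/2.$$
Put $\mathcal C_{T_j}=\{g^{(j)}\Phi\}$, and $\mathcal C_T=\{0\}$ for other $T$. Lemma 1, (5.2) and (5.3) verify the hypotheses of Lemma 2. Hence $\widehat M_{g^{(j)}}\to0$ almost surely along $T_j$, a contradiction.

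For $g\in\mathcal M_p$, apply this result to $g_H-g_{H'}$ along arbitrary sequences $H,H'\to\infty$, using (F1). It follows that $M_{g_H}$ is Cauchy. So $M_g$ exists and satisfies the bound. For general $g^{(j)}$, choose $H_j$ so that the means of $g^{(j)}$ and $g^{(j)}*K_{H_j}$ differ by at most $1/j$. Since $|w_H|\le1$, the polynomial case applies to the smoothed weights. ∎

### 5.4 Proof of Theorem 1

We prove sufficiency in a form that also gives Theorem 3(b).

**Lemma 3.** *Let $X\in\mathcal R_p$, with $n\le p<\infty$. Let $\mathcal G_T$ be a set of $O(T^A)$ weights, and attach a grid function $G_g$ to each $g\in\mathcal G_T$. Suppose that $\sup|g|$, $\|g\|_{(p)}$ and $\|G_g\|_{p,T}$ are all at most $K$, and that for each $h$,*
$$\max_{g\in\mathcal G_T}|(2\pi)^kc_{G_g}(h,0)-a_g(h)|\to0.$$
*Then $\max_{g\in\mathcal G_T}|(2\pi)^kL_{G_g\Phi}(X,\dots,X)-M_g(X)|\to0$ almost surely.*

*Proof.* Put $e_{H,T}=\sup_{|g|\le K}|\widehat M_{g_H}-M_{g_H}|$. For fixed $H$, the $g_H$ are bounded combinations of finitely many exponentials. So $e_{H,T}\to0$ almost surely, by Proposition 1.

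Choose increasing $T_H\ge H^2$ with $P(\sup_{T\ge T_H}e_{H,T}>1/H)<2^{-H}$. Let $H(T)=H$ for $T_H\le T<T_{H+1}$. Then $e_{H(T),T}\to0$ almost surely.

Proposition 2, applied to a maximizing weight for each $T$, gives $\max_g|M_{g_{H(T)}}-M_g|\to0$. Finally, Lemma 2 applies to the functions $(G_g-g_{H(T)})\Phi$, by Lemma 1, (5.2) and (5.3). Adding the three errors proves the lemma. ∎

*(a) implies (c).* Take $\mathcal G_T=\{g^s\}$, and let $G$ be the cell average of $g^s$. This is the restriction to the grid of a continuous function $g^s*\phi$, with $\phi$ a probability density. Its norm is bounded by (F1) and Lemma 1. Its coefficients converge as required, since $e^{-\iota h'\lambda}$ varies by $O(1/T)$ on each cell. If $g$ is continuous, we can take $G=g^s$ instead. Lemma 3 gives both assertions.

Clearly (c) implies (b), (d) and (e). For the converses, assume that $g^s\notin\mathcal M_p$, where now $p=\infty$ is allowed.

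Given a real $x$ supported on $\{1,\dots,N\}$, let $W^x_t=\sum_ux(u)\epsilon_{t-u}$, where the $\epsilon_t$ are i.i.d. Poisson variables with mean $1/N$. All their cumulants equal $1/N$, so
$$M_g(W^x)=N^{-1}\Lambda_g(x,\dots,x). \tag{5.8}$$
The variable $W^x_0$ is a sum of $\nu$ independent, uniformly chosen entries of $x$, where $\nu$ is Poisson with mean one. Therefore
$$E|W_0^x|\le|x|_{p,N},\qquad\|W_0^x\|_p\le\|\nu\|_p|x|_{p,N}\ \ (p<\infty),\qquad|W_0^x|\le\nu|x|_{\infty,N}. \tag{5.9}$$
By (F3), we can make $|x|_{p,N}$ arbitrarily small while (5.8) is arbitrarily large in modulus.

*Failure of (b).* Choose $x_j$ with $|x_j|_{p,N_j}\le2^{-j}$ and $|M_g(W^{x_j})|\to\infty$. Put $m_{H,j}=M_{g_H}(W^{x_j})$. For fixed $H$ these numbers are bounded, by Example 1. For fixed $j$ they converge to $M_g(W^{x_j})$, so they are unbounded jointly in $H$ and $j$.

By the Banach–Steinhaus theorem, $\sum_jb_jm_{H,j}$ is unbounded in $H$ for some real $b\in\ell^1$. Passing to its positive or negative part, we may assume $b\ge0$. Let $X=\sum_jb_j^{1/n}W^{x_j}$, with independent summands. This is a function of an i.i.d. sequence, and by (5.9) it has the required moments. But $M_{g_H}(X)=\sum_jb_jm_{H,j}$ does not converge.

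*Failure of (d) and (e).* Suppose that $\theta_T$ is consistent for all finitely dependent processes with a finite moment generating function. Start with an i.i.d. standard normal process $X^{(0)}$ and $T_0=1$. Given $X^{(j-1)}$ and $T_{j-1}$, proceed as follows, using new independent randomness at each stage.

1. Choose $x$ with $|x|_{p,N}\le2^{-j}/T_{j-1}$ and $|M_g(W^x)|\ge2j+|M_g(X^{(j-1)})|$. Both processes $X^{(j-1)}\pm W^x$ then have $|M_g|\ge2j$.
2. Choose $T_j>T_{j-1}$ so that $P(|\theta_{T_j}|\le j)\le1/j$ under both processes.
3. Let $\eta_t=\mathrm{sign}(\zeta_t+\dots+\zeta_{t-m})$, with $\zeta_t$ i.i.d. standard normal. Take $m$ so large that $P(\eta_1=\dots=\eta_{T_j})\ge1-1/j$.
4. Put $Y_t^{(j)}=\eta_tW_t^x$ and $X^{(j)}=X^{(j-1)}+Y^{(j)}$.

The process $X^{(j)}$ is finitely dependent and has a finite moment generating function. Conditioning on $\eta$ shows that $P(|\theta_{T_j}|\le j)\le2/j$ under $X^{(j)}$.

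By (5.9), the series $X=X^{(0)}+\sum_jY^{(j)}$ converges and defines a function of an i.i.d. sequence, which lies in $\mathcal R_p$ when $p<\infty$. Given all the $Y^{(i)}$, the first $T_j$ values of $X$ and of $X^{(j)}$ are Gaussian vectors with identity covariance. The total variation distance between the two sample laws is therefore at most
$$\sum_{t\le T_j}\sum_{i>j}E|Y_t^{(i)}|\le2^{-j}.$$
Hence $|\theta_{T_j}|\to\infty$ in probability under $X$, and (d) fails. Moreover, $X$ and $-X$ have the same law. For even $k$ this gives $f_k\equiv0$, so (e) fails too.

When $p=\infty$, the summands in both constructions are bounded by $C2^{-j}\nu_j$, where the $\nu_j$ are independent Poisson variables with mean one. Thus $Ee^{u|X_0|}<\infty$ for every $u$. ∎

### 5.5 Proof of Theorem 2

*(a)* Let $v$ be a trigonometric polynomial of degree at most $H$ in each variable. Partition $\mathbb Z$ into intervals $I$ of length $H$, and let $3I$ be the union of $I$ and its two neighbors. By (2.3),
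$$\Lambda_v(x_1,\dots,x_n)=\sum_I\Lambda_v(x_1\mathbb 1_{3I},\dots,x_k\mathbb 1_{3I},x_n\mathbb 1_I).$$
Apply (F4) to each term, and use $\|x\mathbb 1_{3I}\|_{\ell^2}\le(3H)^{1/2-1/n}\|x\mathbb 1_{3I}\|_{\ell^n}$. Summing over $I$ by Hölder's inequality gives
$$\|v\|_{(n)}\le CH^{(k-1)/2}\sup|v|.$$
For $g\in C^\beta$, Jackson's theorem provides trigonometric polynomials $v_j$ of degree at most $2^j$ with $\sup|g-v_j|\le C2^{-j\beta}$. If $\beta>(k-1)/2$, then $\sum_j\|v_{j+1}-v_j\|_{(n)}<\infty$. By (F2), $g\in\mathcal M_n$.

For the second assertion, let $N=2^j$. The Rudin–Shapiro sequence $x\in\{-1,1\}^N$ satisfies $|d_x|^2\le2N$ (Rudin, 1959). Put
$$v_N(\lambda)=(2N)^{-n/2}\prod_{i=1}^n\overline{d_x(\lambda_i)},\qquad\rho(u)=\sum_tx(t)x(t+u).$$
Then $|v_N|\le1$, and Bernstein's inequality gives $\|v_N\|_{C^\beta}\le CN^\beta$.

We have $\rho(0)=N$ and $\sum_u\rho(u)^2=(2\pi)^{-1}\int|d_x|^4\le2N^2$. Since $\rho$ is even, $|\rho(u)|\le N/\sqrt2$ for $u\ne0$. Thus $\sum_{u\ne0}|\rho(u)|^n\le N^n/\sqrt2$, and
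$$N^{-1}\Lambda_{v_N}(x,\dots,x)=(2\pi)^kN^{-1}(2N)^{-n/2}\sum_u\rho(u)^n\ge cN^{(k-1)/2}$$
for some $c>0$. When $\beta<(k-1)/2$, the functionals $g\mapsto N^{-1}\Lambda_g(x,\dots,x)$ therefore have unbounded norms on $C^\beta$. By the Banach–Steinhaus theorem, their values are unbounded for each $g$ in a dense $G_\delta$ set. These values are the same for $g$ and $g^s$, so $g^s\notin\mathcal M_\infty$.

*(b)* Grafakos and Li (2006) proved that, for the unit disc $D$, the operator
$$B_D(u_1,u_2)(t)=\iint_D\hat u_1(\lambda_1)\hat u_2(\lambda_2)e^{\iota t(\lambda_1+\lambda_2)}\,d\lambda_1d\lambda_2$$
is bounded from $L^3(\mathbb R)\times L^3(\mathbb R)$ to $L^{3/2}(\mathbb R)$. By modulation and dilation, the same bound holds for every disc.

Let $u_i$ have Fourier transform $d_{x_i}\mathbb 1_{(-\pi,\pi]}$, so that $u_i$ is the sinc interpolant of $x_i$. The function $w=B_D(u_1,u_2)$ has spectrum in $[-2\pi,2\pi]$. The inequalities of Plancherel and Pólya (1937) for such functions give
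$$\|u_i\|_{L^3}\le C\|x_i\|_{\ell^3},\qquad\|w|_{\mathbb Z}\|_{\ell^{3/2}}\le C\|w\|_{L^{3/2}}.$$
For $g=\mathbb 1_{D\cap(-\pi,\pi]^2}$ we have $\Lambda_g(x_1,x_2,x_3)=\sum_tw(t)x_3(t)$. Hölder's inequality now gives a uniform bound for discs.

Half-planes are limits of discs, so (F2) covers them. Cutting a triangle vertically through its middle vertex writes its indicator, almost everywhere, as a signed sum of at most four terms. Each term is $\mathbb 1_I(\lambda_1)$ times the indicator of a half-plane. Example 2 finishes the proof.

*(c)* A fraction $1/n$ of the permutations fix the index $n$ and leave $g$ unchanged. Each of the others replaces $|\lambda|^2$ by $|\lambda|^2-\lambda_i^2+\lambda_n^2$ for some $i\le k$. The function $\lambda_n^2-\lambda_i^2$ is not constant on any open piece of the sphere $|\lambda|=b$. So there is a point $\lambda^*$ on that sphere near which
$$g^s(\lambda)=\alpha+n^{-1}\mathbb 1\{|\lambda|\le b\}$$
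for a constant $\alpha$.

Choose smooth $\chi_i\ge0$ with $\chi_i(\lambda_i^*)>0$, such that $\chi(\lambda)=\prod_{i\le k}\chi_i(\lambda_i)$ is supported in this neighborhood and away from the origin. Define $x_i$ by $d_{x_i}(\omega)=\chi_i(\omega)e^{\iota N\omega^2}$ for $i\le k$, and put $x_n=\mathbb 1_{\{0\}}$.

The image of $\chi\,d\lambda$ under $\lambda\mapsto|\lambda|^2$ has a smooth compactly supported density $\phi$ with $\phi(b^2)>0$. Integration by parts gives
$$\Lambda_{g^s}(x_1,\dots,x_n)=\int\big(\alpha+n^{-1}\mathbb 1\{v\le b^2\}\big)\phi(v)e^{\iota Nv}dv=\frac{\phi(b^2)e^{\iota Nb^2}}{\iota nN}+O(N^{-2}).$$
For $i\le k$, van der Corput's lemma gives $|x_i(t)|\le CN^{-1/2}$. For $|t|>13N$, the phase $N\omega^2+t\omega$ has derivative at least $|t|/2$ in modulus, so $|x_i(t)|\le C|t|^{-3}$. Truncating to $|t|\le13N$ thus changes the form by $O(N^{-2})$. After a common shift of the inputs, we obtain
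$$\|g^s\|_{(p)}\ge c\,\frac{N^{-2}}{N^{-k/2}N^{-1/p}}=cN^{k/2+1/p-2}.$$
This is unbounded when $k\ge4$ and $p<\infty$. ∎

### 5.6 Proof of Theorem 3

*(a)* We may center $X$. Let $P_I$ now be the cyclic band-pass filter. Let $Q_{I,H}$ be the cyclic filter whose transfer function $q_{I,H}$ is the Fejér mean of $\mathbb 1_I$. It is an average of band-pass filters, so both filters satisfy the uniform bounds of Example 2. We claim that almost surely
$$\lim_{H\to\infty}\limsup_{T\to\infty}\sup_I|(P_I-Q_{I,H})X|_{n,T}=0. \tag{5.10}$$

By those bounds and the ergodic theorem, it suffices to treat bounded centered $X$. Interpolating between the exponents $2$ and $2n$, it then suffices to prove (5.10) with exponent $2$. By Parseval's identity,
$$|(P_I-Q_{I,H})X|_{2,T}^2=\int|\mathbb 1_I-q_{I,H}|^2d\nu_T,\qquad\nu_T=T^{-2}\sum_\omega|d(\omega)|^2\delta_\omega.$$
The Fourier coefficients of $\nu_T$ are the circular sample autocovariances. Hence, almost surely, $\nu_T$ converges weakly to the spectral measure, which has no atoms by weak mixing. It follows that
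$$\lim_{\delta\to0}\limsup_T\sup_u\nu_T([u-\delta,u+\delta])=0.$$
Also $|\mathbb 1_I-q_{I,H}|\le1$ everywhere, and it is at most $C/(H\delta)$ at distance at least $\delta$ from the endpoints of $I$. This proves (5.10).

Now $\widehat M_{\mathbb 1_B}=(2\pi)^kL_\Phi(P_{I_1}X,\dots,P_{I_k}X,X)$. Replacing each $P_{I_i}$ by $Q_{I_i,H}$ gives $\widehat M_{\mathbb 1_B*J_H}$. The Hölder bound following (5.5), together with (5.10) and Proposition 1, yields
$$\lim_H\limsup_T\sup_B|\widehat M_{\mathbb 1_B}-M_{\mathbb 1_B*J_H}|=0\quad\text{almost surely}.$$
Thus $M_{\mathbb 1_B*J_H}$ is Cauchy uniformly in $B$. Its limit $F(B)$ is also the uniform almost sure limit of $\widehat M_{\mathbb 1_B}$. As a uniform limit of continuous functions, $F$ is continuous in the endpoints of the arcs.

To identify $F$ with (2.1), observe that
$$M_{\mathbb 1_B*K_{H'}}=\lim_HM_{\mathbb 1_B*K_{H'}*J_H}=\int F(B+\theta)K_{H'}(\theta)\,d\theta,$$
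which tends to $F(B)$ as $H'\to\infty$. Finally, $\theta\mapsto F(B+\theta)$ has Fourier series $\sum_ha_{\mathbb 1_B}(h)\gamma(h)e^{-\iota h'\theta}$. Since $a_{\mathbb 1_B}(h)\ne0$ for small nondegenerate $B$, the function $F$ determines $\gamma$.

*(b)* Given $D\in\mathcal D$ and $T$, slightly enlarge its disc or triangle, or shrink it if it is open. Also translate the square $(-\pi,\pi]^2$ by $(\delta,\delta)$ for a small $\delta>0$. The resulting indicator on the torus agrees with $\mathbb 1_D$ on the grid and is continuous at every grid point. It is a translate of the indicator of a member of $\mathcal D$. So Lemma 1 and Theorem 2(b) bound $\|\mathbb 1_D\|_{3,T}$ uniformly in $D$ and $T$.

The boundary of a convex set meets $O(T)$ grid cells. Therefore, for fixed $h$,
$$\sup_{D\in\mathcal D}|(2\pi)^2c_{\mathbb 1_D}(h,0)-a_{\mathbb 1_D}(h)|=O(1/T). \tag{5.11}$$
Since $\mathcal D$ is a Vapnik–Chervonenkis class, it cuts out only polynomially many subsets of the grid. Choose one representative for each subset and apply Lemma 3.

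Each $D$ has the same estimator as its representative. By (5.11), their Fourier coefficients differ by $O(1/T)$ at each fixed $h$. Proposition 2 then shows that their means differ by $o(1)$, uniformly in $D$. ∎

### 5.7 Proof of Theorem 4

*(a)* Let $V$ be the real vector space of finitely supported functions on $\mathbb Z^k$ with the permutation symmetries of an autocumulant function. By polarization, the functions $R_\psi$ span $V$. Define
$$\|v\|_*=\inf\Big\{\sum_j\|\psi_j\|_{\ell^n}^n:\ v=\sum_j\pm R_{\psi_j}\text{, a finite sum}\Big\}.$$
This is a norm, since $\sup|v|\le\|v\|_*$ by Hölder's inequality.

Given $v\in V$, the Hahn–Banach theorem provides a real function $c$ on $\mathbb Z^k$, with the same symmetries, such that
$$\sum_hc(h)v(h)=\|v\|_*,\qquad\Big|\sum_hc(h)R_\psi(h)\Big|\le\|\psi\|_{\ell^n}^n\ \text{ for all }\psi.$$
By polarization, the last sum in (2.3), with $c$ in place of $a_g$, is bounded by $C_k\prod_i\|x_i\|_{\ell^n}$. In particular, $|c|\le C_k$. Let $g^{c,H}$ be the trigonometric polynomial with $a_{g^{c,H}}=cw_H$. Averaging over modulations as in (F1) gives $\|g^{c,H}\|_{(n)}\le C_k$.

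Apply this first to $v=\gamma w_H$. By Proposition 2,
$$\|\gamma w_H\|_*=M_{g^{c,H}}(X)\le C_kE|X_0|^n.$$
Next apply it to $v=\gamma(w_H-w_{H'})$, with $c$ depending on $H$ and $H'$. Then $\|v\|_*$ is the mean of the weight $g^{c,H}-g^{c,H'}$. These weights are bounded in $\mathcal M_n$, and each of their coefficients tends to zero as $H,H'\to\infty$. By Proposition 2, $\gamma w_H$ is Cauchy for $\|\cdot\|_*$.

Unless $X\equiv0$, we can choose $H_l\to\infty$ with $\|\gamma w_{H_{l+1}}-\gamma w_{H_l}\|_*<2^{-l}E|X_0|^n$. Pointwise,
$$\gamma=\gamma w_{H_1}+\sum_{l\ge1}(\gamma w_{H_{l+1}}-\gamma w_{H_l}).$$
Expanding each term in a nearly optimal finite sum gives the representation.

*(b)* Since $n\ge3$, we can choose $b_j\ge1$ so large that $\sum_jb_j^{2-n}\|\psi_j\|_{\ell^1}^2\le\inf f$. Let the $\nu_{j,t}$ be independent Poisson variables with means $b_j^{-n}$, and put $\epsilon_{j,t}=b_j(\nu_{j,t}-b_j^{-n})$. These variables are centered, with variance $b_j^{2-n}$, $n$th cumulant one, and $E|\epsilon_{j,t}|^n\le C_k$.

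For a finite set $J$, Rosenthal's inequality gives
$$E\Big|\sum_{j\in J}\sum_u\psi_j(u)\epsilon_{j,t-u}\Big|^n\le C_k\Big\{\Big(\sum_{j\in J}b_j^{2-n}\|\psi_j\|_{\ell^2}^2\Big)^{n/2}+\sum_{j\in J}\|\psi_j\|_{\ell^n}^n\Big\}.$$
Hence $Y_t=\sum_{j,u}\psi_j(u)\epsilon_{j,t-u}$ converges in $L^n$. Its $n$th order autocumulant function is $\sum_jR_{\psi_j}$, and its spectral density is $f_0=\sum_jb_j^{2-n}|d_{\psi_j}|^2\le f$.

Add an independent two-sided Gaussian moving average with spectral density $f-f_0$. The sum is a function of an i.i.d. sequence. It has spectral density $f$ and the same $n$th order autocumulants as $Y$. ∎
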